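# Dimension-Free Pairwise Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A *pairwise verifier* estimates the probability that two inputs share a class. A suggested perturbation is accepted when this estimate agrees with the classifier to within a threshold $\gamma$. We ask how wrong a classifier can be if it passes this test on every pair, and whether $\gamma$ must shrink as the number of classes $k$ grows. For $\gamma=0$, the test determines the class probabilities up to one orthogonal map. We prove that this conclusion is stable uniformly in $k$: after one orthogonal map, the classifier is within Euclidean distance $O(\ln^{-1/4}(1/\gamma))$ of the truth at every input. No such statement holds for general unit vectors. For balanced classes, we show that the mean squared error is at most $2\sqrt\gamma$, with optimal constant. Imbalance can force an error of $\gamma^{1/8+o(1)}$. The exact worst-case rate remains open, and we show that any power-law bound would give inclusion–exclusion formulas of polynomial weight.

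## 1. Introduction

Classifiers are used to recommend actions as well as to make decisions. A rejected loan applicant, for example, may be told which changes would reverse the decision (Wachter et al., 2017). This advice can mislead when it changes the classifier's output but not the applicant's chance of repayment. Friedbaum et al. (2024a) address this risk with *Trustworthy Actionable Perturbations* (TAP). They train a verifier to predict whether the original and modified inputs share a class, and discard a modification when the verifier and the classifier disagree.

Their analysis concerns how the verifier is learned, with particular attention to the number of classes. Later work recovers class probabilities from such a model and labelled data, assuming uniform priors and diagonal dominance (Friedbaum et al., 2024b). We study the acceptance test itself. With many classes, the probability of sharing a class is often far below any fixed threshold. *Can a classifier use many classes to hide a large error from the test?*

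The test compares inner products of probability vectors, so this is a question about approximate isometries. The known answers depend on the dimension. Alestalo et al. (2001) approximate near-isometries of bounded subsets of $\mathbb R^k$, with a constant that depends on $k$. Even for almost isometric bi-Lipschitz maps of a Euclidean ball, a factor $\log k$ is necessary (Matoušková, 2002), and it is also sufficient (Kalton, 2003). Dimension-free stability likewise fails for quantum states (Looi, 2026).

The closest result to ours is that of Maystre et al. (2025), which improves on Arias-Castro et al. (2020). If inner products agree to within $\gamma$, they obtain an orthogonal alignment with mean squared error at most $\sqrt{2k}\,\gamma$. Their inequality is tight for general embeddings. For probability vectors it gives no information once $k\ge 2/\gamma^2$.

We establish three results that do not involve $k$.

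<u>Stability at Every Input</u>: One orthogonal map brings a verified classifier close to the true probabilities at all inputs, including adversarial ones (Theorem 2.2). No assumption on the data distribution is needed.

<u>Optimal Rate for Balanced Classes</u>: When classes are equally frequent, we find the best possible bound on the mean squared error, including its constant (Theorem 2.4).

<u>The Price of Imbalance</u>: Classes of very different frequencies can conceal one another's errors, and this provably worsens the exponent (Theorem 4.1).

Table 1 compares these guarantees.

| Result | Vectors | Error measure | Bound |
|---|---|---|---|
| Maystre et al. (2025) | arbitrary | root mean square | $(2k)^{1/4}\gamma^{1/2}$ |
| Theorem 2.2 | probabilities | worst input | $32\ln^{-1/4}(1/\gamma)$ |
| Theorem 2.4 | balanced probabilities | root mean square | $\sqrt2\,\gamma^{1/4}$, optimal |
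| Theorem 4.1 | probabilities | either | can be at least $\gamma^{1/8+o(1)}$ |

*Table 1. Error remaining after the best orthogonal map.*

## 2. Dimension-Free Pairwise Verification

**Problem Setting:** Let $\mathcal X$ be any set of inputs and let $\mathcal Y$ be the probability simplex in $\mathbb R^k$. The true class probabilities are $\mathbf y:\mathcal X\to\mathcal Y$, and the classifier is $M:\mathcal X\to\mathcal Y$. Labels drawn independently at $\mathbf x$ and $\tilde{\mathbf x}$ agree with probability $\langle\mathbf y(\mathbf x),\mathbf y(\tilde{\mathbf x})\rangle$, and an ideal verifier outputs this value. The TAP discrepancy is then $|K(\mathbf x,\tilde{\mathbf x})|$, where

$$K(\mathbf x,\tilde{\mathbf x})=\langle\mathbf y(\mathbf x),\mathbf y(\tilde{\mathbf x})\rangle-\langle M(\mathbf x),M(\tilde{\mathbf x})\rangle. \tag{1}$$

**Hidden Error:** Two families of vectors have the same inner products exactly when they differ by an orthogonal map. Thus $K\equiv0$ if and only if $\mathbf y=QM$ for some $Q\in O(k)$. No threshold removes this ambiguity, which includes relabelling the classes. We measure the additional error that a positive threshold allows.

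**Definition 2.1** ($\gamma$-Verified Classifier). $M$ is *$\gamma$-verified* if $|K(\mathbf x,\tilde{\mathbf x})|\le\gamma$ for all $\mathbf x,\tilde{\mathbf x}\in\mathcal X$, including $\mathbf x=\tilde{\mathbf x}$. Its *hidden error* is

$$\operatorname{err}(M)=\min_{Q\in O(k)}\ \sup_{\mathbf x\in\mathcal X}\|\mathbf y(\mathbf x)-QM(\mathbf x)\|_2 .$$

We write $\omega(\gamma)$ for the supremum of $\operatorname{err}(M)$ over all $k$, $\mathcal X$, $\mathbf y$ and all $\gamma$-verified $M$.

Our question is whether $\omega(\gamma)$ tends to zero with $\gamma$. It does.

**Theorem 2.2.** *For every $\gamma\in(0,1)$,*

$$\omega(\gamma)\le \frac{32}{\ln^{1/4}(1/\gamma)}.$$

*The same bound holds if $\mathbf y$ and $M$ may take any values in the unit ball of $\ell_1^k$.*

The proof shows that $K$ has small trace norm under every distribution of inputs, and then uses a minimax argument to select one orthogonal map. Section 3 describes both steps, and Appendices A.1 and A.2 give the details.

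**Remark 2.3.** Suppose a trained verifier is within $\eta$ of the ideal one on all pairs, and $M$ always passes its test. Then $M$ is $(\gamma+\eta)$-verified. For a set $\mathcal W$ of desirable classes, $QM(\tilde{\mathbf x})$ therefore gives the probability of $\mathcal W$ to within $\sqrt{|\mathcal W|}\,\omega(\gamma+\eta)$, however $\tilde{\mathbf x}$ was chosen. The test does not identify $Q$.

Some dependence on $|\mathcal W|$ is necessary. Let $M$ always be uniform, and let $\mathbf y$ be uniform on one half of the classes at one input and on the other half at a second input. This classifier is $1/k$-verified, yet it cannot tell the two inputs apart.

**Balanced Classes:** A much faster rate holds on average when the true and predicted class frequencies are nearly uniform.

**Theorem 2.4.** *Let $M$ be $\gamma$-verified, let $\mu$ be a distribution of inputs, and set $\kappa=\frac k2\left(\|\mathbb E_\mu\mathbf y\|_2^2+\|\mathbb E_\mu M\|_2^2\right)$. Then*

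$$\min_{Q\in O(k)}\mathbb E_\mu\|\mathbf y-QM\|_2^2\le2\sqrt{\kappa\gamma}.$$

*If $\mathbb E_\mu\mathbf y$ and $\mathbb E_\mu M$ are uniform, then $\kappa=1$. In this case $2\sqrt\gamma$ is the smallest bound valid for all $k$, whenever $\gamma=1/s^2$ for an integer $s\ge2$.*

The upper bound uses the fact that $K$ must be much smaller than $\gamma$ on most pairs when $k$ is large. The matching example is built from lines over a finite field. Both are in Appendix A.3.

## 3. Generating the Orthogonal Map

**Two Step Method:** Given a distribution $\mu$, we regard a kernel $K$ as the operator $f\mapsto\int K(\cdot,\mathbf x)f(\mathbf x)\,d\mu(\mathbf x)$ on $L_2(\mu)$. Its trace norm $\|K\|_{*,\mu}$ is the sum of its singular values. Step 1 bounds this norm, and Step 2 turns the bound into an orthogonal map.

**Solving Step 1:** The following lemma is the main technical result.

**Lemma 3.1.** *Let $\mu$ be a distribution on a finite set. Let $u_1,\dots,u_D$ be real functions with $\sum_l|u_l|\le1$ everywhere, and let*

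$$K(x,x')=\sum_l\sigma_lu_l(x)u_l(x'),\qquad\sigma_l\in\{-1,1\}.$$

*If $|K|\le e^{-8m}$ everywhere for an integer $m\ge1$, then $\|K\|_{*,\mu}\le32/\sqrt m$.*

Think of $l$ as a class with frequency $\mathbb E|u_l|$. It is tempting to group the classes by frequency and treat each group as in Theorem 2.4. This fails because the groups can cancel, so a single group need not have small entries.

Instead, at each scale $t$ we filter out the classes of frequency above $t$, using a polynomial in an averaging operator. Filtering separately at each scale would leave one error per scale, and the number of scales is unbounded. We therefore add a second operator that averages *across* scales. It removes a frequent class from all distant scales at a single cost, and has almost no effect on rare classes.

**Solving Step 2:** Part (a) of the next lemma is the Powers–Størmer argument, also used by Maystre et al. (2025). Part (b) passes from averages to all inputs.

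**Lemma 3.2.** *Let $\mathbf y,M:\mathcal X\to\mathbb R^k$ be bounded and let $K$ be given by (1).*

*(a) For every distribution $\mu$, $\ \min_{Q\in O(k)}\mathbb E_\mu\|\mathbf y-QM\|_2^2\le\|K\|_{*,\mu}$.*

*(b) If $\|K\|_{*,\mu}\le\beta$ for every finitely supported $\mu$, then $\operatorname{err}(M)^2\le2\beta$.*

**Combining the Steps:** Theorem 2.2 is trivial if $\ln(1/\gamma)<8$, because $\operatorname{err}(M)\le2$. Otherwise set $m=\lfloor\ln(1/\gamma)/8\rfloor$, so that $m\ge\ln(1/\gamma)/16$. Apply Lemma 3.1 to the functions $y_i/2$ with sign $+1$ and $M_i/2$ with sign $-1$. Their kernel is $K/4$, so $\|K\|_{*,\mu}\le128/\sqrt m$ for every finitely supported $\mu$. Lemma 3.2(b) now gives

$$\operatorname{err}(M)^2\le\frac{256}{\sqrt m}\le\frac{1024}{\sqrt{\ln(1/\gamma)}},$$

which proves Theorem 2.2.

## 4. Lower Bounds

**The Role of the Simplex:** Multiply the vectors in the example of Appendix A.3 by $\sqrt s$. This gives two families of unit vectors whose inner products agree to within $1/s$. Their mean squared distance is nearly $2$ after every orthogonal map. Theorem 2.2 is therefore false with the Euclidean ball in place of the $\ell_1$ ball.

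**Imbalanced Classes:** Theorem 2.4 might suggest that $\omega(\gamma)$ has order $\gamma^{1/4}$. It is much larger.

**Theorem 4.1.** *As $\gamma\to0$, we have $\omega(\gamma)\ge\gamma^{1/8+o(1)}$. The examples also have root mean square error at least $\gamma^{1/8+o(1)}$ after every orthogonal map, under uniformly distributed inputs.*

We show that every bounded polynomial on $\{0,1\}^n$ produces a verified classifier, whose hidden error is controlled by the coefficients. We then take as coefficients the Möbius function of a lattice of subspaces. Goaoc et al. (2015) used these lattices for lower bounds on inclusion–exclusion formulas. The proof is in Appendix A.4.

**An Obstacle to Power Laws:** The same construction links the remaining gap to their problem. An *inclusion–exclusion formula* for sets $F_1,\dots,F_n$ is an identity

$$\mathbb 1_{F_1\cup\dots\cup F_n}=\sum_{I\ne\emptyset}a_I\,\mathbb 1_{\bigcap_{i\in I}F_i}$$

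with real coefficients. Its *weight* is $\sum_I|a_I|$. When the union has $s$ nonempty Venn regions, Goaoc et al. show that weight $s^{O(\log^2n)}$ is always achievable and that weight $s^{2-\epsilon}$ can be necessary. We know of no polynomial upper bound.

**Corollary 4.2.** *Suppose $\omega(\gamma)\le C_0\gamma^\alpha$ for all $\gamma>0$, where $\alpha>0$. Then every family with $s$ Venn regions has an inclusion–exclusion formula of weight at most $(C_0^2(s+1))^{1/(2\alpha)}$.*

**Concluding Remarks & Future Work:** For any desired Euclidean accuracy, one verification threshold suffices for every number of classes, up to the orthogonal ambiguity of the exact test. We have not determined the rate of $\omega$, which lies between $\gamma^{1/8+o(1)}$ and $O(\ln^{-1/4}(1/\gamma))$. The upper bound is too weak to choose a threshold in practice, whereas Theorem 2.4 is informative at ordinary thresholds. Closing the gap is the main open problem.

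## Impact Statement

This work is theoretical. Its guarantees assume an accurate verifier and agreement on all pairs, and they hold only up to an orthogonal map. They do not certify an individual recommendation that has passed a single test.

## A. Appendix

The proofs appear in this order:

- A.1 Lemma 3.1 (small entries give small trace norm)
- A.2 Lemma 3.2 (from trace norm to an orthogonal map)
- A.3 Theorem 2.4 (balanced classes)
- A.4 Theorem 4.1 and Corollary 4.2 (imbalanced classes)

For functions, $\|\cdot\|_p$ is the $L_p$ norm. For operators on $L_2$, we write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and trace norms. The operator $\phi\mapsto\langle f,\phi\rangle f$ is written $f\otimes f$.

The *row norm* of an operator is its norm on $L_\infty$. For a self-adjoint operator, it equals the norm on $L_1$ and bounds the norm on $L_2$ (Schur's test). The row norm of $\sum_jc_jf_j\otimes f_j$ is at most the maximum of the function

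$$\sum_j|c_j|\,\|f_j\|_1\,|f_j|. \tag{2}$$

### A.1 Proof of Lemma 3.1 (small entries give small trace norm)

Discard points of measure zero and functions that vanish identically. Let $\pi_l=\|u_l\|_1>0$, so that $\sum_l\pi_l\le1$.

**Scales.** Throughout, $t$ ranges over $\{2^j:j\in\mathbb Z\}$. Call $l$ *heavy* at $t$ if $\pi_l>t$, and *light* otherwise. Let $N_t$ be the number of heavy indices. Geometric series give

$$\sum_t tN_t\le2,\qquad\sum_{t\ge\pi_l}\frac{\pi_l}{t}\le2. \tag{3}$$

Define

$$\rho_t(x)=\sum_{l:\,\pi_l\le t}\frac{\pi_l}{t}\,|u_l(x)|,\qquad X_t=\{x:\rho_t(x)>1/m\}.$$

We have $\rho_t\le1$ and $\sum_t\rho_t\le2$. Hence *each point belongs to at most $2m$ of the sets $X_t$.*

Let $\chi_t$ be multiplication by the indicator of $X_t$, and set

$$K_t=\sum_{l:\,\pi_l\le t}\sigma_l\,u_l\otimes u_l,\qquad\bar K_t=\chi_tK_t\chi_t .$$

Write $K_t=U_t\operatorname{diag}(\sigma_l)U_t^*$, where the columns of $U_t$ are the light functions. Applying (2) to $U_tU_t^*$ and to $(I-\chi_t)U_tU_t^*(I-\chi_t)$ gives $\|U_t\|^2\le t$ and $\|(I-\chi_t)U_t\|^2\le t/m$. Since $K_t-\bar K_t=(I-\chi_t)K_t+\chi_tK_t(I-\chi_t)$, we obtain

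$$\|\bar K_t\|\le t,\qquad\|K_t-\bar K_t\|\le2t/\sqrt m. \tag{4}$$

**Layers.** Let $\Omega=\{(x,t):x\in X_t\}$, where the point $(x,t)$ has mass $\mu(x)$. This is a finite measure space, and $L_2(\Omega)=\bigoplus_tL_2(X_t)$. We call the summands *layers*.

Let $u_{l,t}$ equal $u_l$ on layer $t$ and zero on the other layers. With $\Lambda=2^{10m}$, put

$$\hat u_l=\sum_tu_{l,t},\qquad h_l=\sum_{t<\pi_l/\Lambda}u_{l,t}.$$

Because $|u_l|\le1$ and each point appears in at most $2m$ layers,

$$\|u_{l,t}\|_1\le\pi_l,\qquad\|h_l\|_1\le\|\hat u_l\|_1\le2m\pi_l,\qquad\|\hat u_l\|_2^2\le2m\pi_l. \tag{5}$$

**The filter.** Define positive semidefinite operators on $L_2(\Omega)$ by

$$A=\sum_t\sum_{i:\,\pi_i>t}\frac{u_{i,t}\otimes u_{i,t}}{2\pi_i},\qquad B=\sum_i\frac{h_i\otimes h_i}{4m\pi_i},\qquad H=A+B.$$

By (2) and (5), $A$, $B$ and every partial sum of $B$ have row norm at most $1/2$. In particular, the spectrum of $H$ lies in $[0,1]$. The operator $A$ preserves each layer, and its restriction $A_t$ to layer $t$ has rank at most $N_t$.

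We use the classical Chebyshev-type polynomial $p$ of degree $m$ defined by

$$p(\sin^2\theta)=\frac{\sin((2m+1)\theta)}{(2m+1)\sin\theta}.$$

It satisfies $p(0)=1$ and, for $\lambda\in[0,1]$,

$$|p(\lambda)|\le1,\qquad\lambda\,p(\lambda)^2\le(2m+1)^{-2}. \tag{6}$$

Its roots are all positive, so the absolute values of its coefficients sum to

$$p(-1)=\frac{\sinh\big((2m+1)\ln(1+\sqrt2)\big)}{2m+1}\le6^m. \tag{7}$$

Consequently $p(A)$ and $p(H)$ have row norm at most $6^m$.

**Effect of the filter on one class.** Fix $l$ and define

$$b_l=p(H)\hat u_l,\qquad g_l=\sum_{t\ge\pi_l}p(A)u_{l,t}.$$

We claim that $b_l=g_l+e_l+d_l$, where $e_l$ is supported on the layers $t<\pi_l$ and

$$\|e_l\|_2^2\le\frac{6\pi_l}{m},\qquad\|d_l\|_2\le m\left(\frac3{16}\right)^m\sqrt{\frac{m\pi_l}2},\qquad\|g_l+e_l\|_2^2\le2m\pi_l. \tag{8}$$

Let $B_l$ be the part of the sum $B$ with $\pi_i>\Lambda\pi_l$, and let $H_l=H-B_l$. The spectrum of $H_l$ also lies in $[0,1]$. Every $h_i$ remaining in $H_l$ is supported on layers $t<\pi_i/\Lambda\le\pi_l$. Thus $H_l$ agrees with $A$ on the layers $t\ge\pi_l$, and it preserves the sum of the other layers.

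Put $r_l=\sum_{t<\pi_l}u_{l,t}$ and

$$e_l=p(H_l)r_l,\qquad d_l=\big(p(H)-p(H_l)\big)\hat u_l .$$

Then $e_l$ has the stated support, and $p(H_l)\hat u_l=g_l+e_l$. This gives the decomposition of $b_l$. With (5) and (6), it also gives the last bound in (8).

To bound $e_l$, write

$$r_l=h_l+\sum_{\pi_l/\Lambda\le t<\pi_l}u_{l,t}.$$

The sum has $10m$ terms. Each of these functions, and $h_l$, contributes its own rank-one term to $H_l$. Cauchy–Schwarz therefore gives, for every $\phi$,

$$\langle\phi,r_l\rangle^2\le(4m\pi_l+10m\cdot2\pi_l)\,\langle\phi,H_l\phi\rangle .$$

Take $\phi=p(H_l)\psi$ and maximize over unit vectors $\psi$. By (6), $\|e_l\|_2^2\le24m\pi_l/(2m+1)^2\le6\pi_l/m$.

To bound $d_l$, let $v=H^j\hat u_l$ for any $j\ge0$. Then $\|v\|_1\le2m\pi_l$, so $\|B_lv\|_1\le m\pi_l$. Since $\sum_i|h_i|\le1$, we also have

$$\|B_lv\|_\infty\le\max_{i:\,\pi_i>\Lambda\pi_l}\frac{|\langle h_i,v\rangle|}{4m\pi_i}\le\frac{\|v\|_1}{4m\Lambda\pi_l}\le\frac1{2\Lambda}.$$

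Hence $\|B_lv\|_2^2\le m\pi_l/(2\Lambda)$. The identity $H^n-H_l^n=\sum_{j<n}H_l^{n-1-j}B_lH^j$, together with (7), now gives

$$\|d_l\|_2\le m\,6^m\sqrt{m\pi_l/(2\Lambda)}.$$

As $\sqrt\Lambda=32^m$, this completes the proof of (8).

**Using the small entries.** Define

$$G_t=p(A_t)\bar K_t\,p(A_t)=\sum_{l:\,\pi_l\le t}\sigma_l\,\big(p(A)u_{l,t}\big)\otimes\big(p(A)u_{l,t}\big),\qquad S=\bigoplus_t\frac{G_t}{t}.$$

By (4) and (6), $\|S\|\le1$. By construction,

$$\sum_l\sigma_l\langle g_l,Sg_l\rangle=\sum_t\frac{\|G_t\|_F^2}{t}. \tag{9}$$

Since $\|p(A)u_{l,t}\|_1\le6^m\pi_l$, the kernel of $S$ satisfies

$$\iint_{\Omega\times\Omega}|S|\le36^m\sum_l\sum_{t\ge\pi_l}\frac{\pi_l^2}{t}\le2\cdot36^m .$$

The kernel of $\sum_l\sigma_l\hat u_l\otimes\hat u_l$ takes the values $K(x,x')$. Applying $p(H)$ in each variable shows that the kernel of $\sum_l\sigma_lb_l\otimes b_l$ is bounded by $36^me^{-8m}$. Pairing it with $S$ and using $6^4e^{-8}<1/2$, we get

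$$\Big|\sum_l\sigma_l\langle b_l,Sb_l\rangle\Big|\le2\,(6^4e^{-8})^m\le\frac1m. \tag{10}$$

The operator $S$ preserves layers, so $\langle g_l,Se_l\rangle=0$. Also $\|b_l\|_2^2\le2m\pi_l$. It follows from (8) that

$$
\begin{aligned}
|\langle b_l,Sb_l\rangle-\langle g_l,Sg_l\rangle|
&\le\|e_l\|_2^2+\|d_l\|_2\big(\|b_l\|_2+\|g_l+e_l\|_2\big)\\
&\le\frac{6\pi_l}m+2m^2\left(\frac3{16}\right)^m\pi_l\ \le\ \frac{7\pi_l}m,
\end{aligned}
$$

where the last step uses $2m^3\le(16/3)^m$. Summing over $l$ and applying (9) and (10) yields

$$\sum_t\frac{\|G_t\|_F^2}{t}\le\frac8m. \tag{11}$$

**Counting singular values.** Regard $G_t$ as an operator on $L_2(\mu)$ supported on $X_t$, and write

$$K=(K-K_t)+(\bar K_t-G_t)+(K_t-\bar K_t)+G_t .$$

The four terms are controlled as follows.

- The first has rank at most $N_t$.
- The second has rank at most $2N_t$, because $p(A_t)-I$ has rank at most $N_t$.
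- The third has norm at most $2t/\sqrt m$, by (4).
- The fourth has at most $m\|G_t\|_F^2/(4t^2)$ singular values above $2t/\sqrt m$.

Let $\nu(s)$ be the number of singular values of $K$ that exceed $s$. Weyl's inequalities give

$$\nu(4t/\sqrt m)\le3N_t+\frac{m\|G_t\|_F^2}{4t^2}.$$

Since $\nu$ is nonincreasing, (3) and (11) imply

$$\|K\|_*=\int_0^\infty\nu(s)\,ds\le\sum_t\frac{4t}{\sqrt m}\,\nu(4t/\sqrt m)\le\frac4{\sqrt m}(6+2)=\frac{32}{\sqrt m}.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2 (from trace norm to an orthogonal map)

We use the inequality of Powers and Størmer (1970, Lemma 4.1): positive semidefinite finite-rank operators $P_1,P_2$ satisfy

$$\|P_1^{1/2}-P_2^{1/2}\|_F^2\le\|P_1-P_2\|_*.$$

**Part (a).** Let $Y_1,Y_2:\mathbb R^k\to L_2(\mu)$ have columns $y_i$ and $M_i$ respectively. Put $P_j=Y_jY_j^*$, so that $K=P_1-P_2$. Polar decomposition gives

$$\max_{Q\in O(k)}\mathbb E\langle\mathbf y,QM\rangle=\|Y_1^*Y_2\|_*=\|P_1^{1/2}P_2^{1/2}\|_*\ge\operatorname{tr}\big(P_1^{1/2}P_2^{1/2}\big).$$

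Also $\mathbb E\|\mathbf y\|_2^2=\operatorname{tr}P_1$ and $\mathbb E\|M\|_2^2=\operatorname{tr}P_2$. The minimum in (a) is therefore at most $\|P_1^{1/2}-P_2^{1/2}\|_F^2\le\|K\|_*$.

**Part (b).** For a $k\times k$ matrix $Z$ with $\|Z\|\le1$, define

$$\psi(Z,\mathbf x)=\|\mathbf y(\mathbf x)\|_2^2+\|M(\mathbf x)\|_2^2-2\langle\mathbf y(\mathbf x),ZM(\mathbf x)\rangle .$$

This is affine in $Z$. By (a), $\min_Z\mathbb E_\mu\psi(Z,\cdot)\le\beta$ for every finitely supported $\mu$. For each finite set of inputs, the minimax theorem then gives one $Z$ with $\psi(Z,\cdot)\le\beta$ on that set. By compactness, one $Z$ works on all of $\mathcal X$.

Write $Z=QR$, with $Q$ orthogonal and $0\preceq R\preceq I$. Since $(I-R)^2\preceq I-R^2$, we have $\|(Q-Z)M\|_2^2\le\|M\|_2^2-\|ZM\|_2^2$. Hence, at every input,

$$\|\mathbf y-QM\|_2^2\le2\big(\|\mathbf y-ZM\|_2^2+\|M\|_2^2-\|ZM\|_2^2\big)=2\psi\le2\beta.\qquad\blacksquare$$

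### A.3 Proof of Theorem 2.4 (balanced classes)

**Upper bound.** Expanding one factor of $K$ in $\|K\|_F^2$ gives

$$\|K\|_F^2=\sum_i\big(\langle y_i,Ky_i\rangle-\langle M_i,KM_i\rangle\big)\le\gamma\sum_i\big((\mathbb Ey_i)^2+(\mathbb EM_i)^2\big)=\frac{2\kappa\gamma}k .$$

Since $K$ has rank at most $2k$, we get $\|K\|_*\le\sqrt{2k}\,\|K\|_F\le2\sqrt{\kappa\gamma}$. Now apply Lemma 3.2(a).

**Optimality.** Let $q\ge2s$ be prime. The input $(a,b)$ is uniform on $\mathbb F_q^2$. The classes are the elements of $\{1,\dots,s\}\times\mathbb F_q$, so $k=sq$. Writing $\mathbf e$ for standard basis vectors, put

$$\mathbf y(a,b)=\frac1s\sum_{j=1}^s\mathbf e_{(j,\,aj+b)},\qquad M(a,b)=\frac1s\sum_{j=1}^s\mathbf e_{(j,\,a(s+j)+b)} .$$

Both means are uniform. For equal inputs, both inner products in (1) are $1/s$. Distinct affine functions agree at no more than one point, so for distinct inputs both inner products lie in $\{0,1/s^2\}$. Thus $M$ is $1/s^2$-verified.

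The values of a random affine function at two distinct points are independent. Every entry of $\mathbb E[\mathbf yM^\top]$ is therefore $1/k^2$, and its trace norm is $1/k$. It follows that

$$\min_{Q\in O(k)}\mathbb E\|\mathbf y-QM\|_2^2=\frac2s-\frac2k=2\sqrt\gamma\left(1-\frac1q\right).$$

Let $q\to\infty$. $\blacksquare$

### A.4 Proofs of Theorem 4.1 and Corollary 4.2 (imbalanced classes)

**Lemma A.1.** *Let $P(z)=\sum_{I\subseteq\{1,\dots,n\}}c_I\prod_{i\in I}z_i$ be nonzero, with $|P|\le1$ on $\{0,1\}^n$. Set $L=\sum_I\sqrt{|c_I|}$. For every $\gamma>L^{-2}$,*

$$\omega(\gamma)^2\ge\|c\|_1/L^2 .$$

*The same lower bound is approached in mean square under uniform inputs.*

*Proof.* Let $\mathbf x$ be uniform on $\{1,\dots,q\}^n$. Create a class $(I,\mathbf x_I)$ for every $I$ with $c_I\ne0$ and every value of the restriction $\mathbf x_I$. Add $q$ further classes, and let $\mathbf w$ be the uniform distribution on these. With $\theta=\sum_{c_I<0}\sqrt{|c_I|}/L$, define the probability vectors

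$$\mathbf y(\mathbf x)=\sum_{c_I>0}\frac{\sqrt{c_I}}L\,\mathbf e_{(I,\mathbf x_I)}+\theta\mathbf w,\qquad M(\mathbf x)=\sum_{c_I<0}\frac{\sqrt{|c_I|}}L\,\mathbf e_{(I,\mathbf x_I)}+(1-\theta)\mathbf w .$$

If $z_i=\mathbb 1[x_i=\tilde x_i]$, then

$$K(\mathbf x,\tilde{\mathbf x})=\frac{P(z)}{L^2}+\frac{2\theta-1}q.$$

So $M$ is $\gamma$-verified for large $q$.

For $I\ne J$, the matrix $\mathbb E[\mathbf e_{(I,\mathbf x_I)}\mathbf e_{(J,\mathbf x_J)}^\top]$ consists of $q^{|I\cap J|}$ constant blocks on disjoint rows and columns. Each block has size $q^{|I\setminus J|}\times q^{|J\setminus I|}$ and entries $q^{-|I\cup J|}$. The trace norm of this matrix is therefore $q^{-|I\triangle J|/2}\le q^{-1/2}$. The same bound holds if either vector is replaced by $\mathbf w$, because $\|\mathbf w\|_2=q^{-1/2}$.

No set $I$ occurs in both $\mathbf y$ and $M$, so convexity gives $\|\mathbb E[\mathbf yM^\top]\|_*\le q^{-1/2}$. At every input, $\|\mathbf y\|_2^2+\|M\|_2^2\ge\|c\|_1/L^2$. Thus every orthogonal $Q$ satisfies

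$$\mathbb E\|\mathbf y-QM\|_2^2\ge\|c\|_1/L^2-2q^{-1/2}.$$

Let $q\to\infty$. $\blacksquare$

**Proof of Theorem 4.1.** Use one variable $z_v$ for each $v\in\mathbb F_2^r$, and define

$$P(z)=\sum_{j=0}^r(-1)^j\,2^{\binom j2}\sum_{\operatorname{codim}E=j}\ \prod_{v\notin E}z_v ,$$

where $E$ ranges over linear subspaces. The monomial of $E$ equals $1$ exactly when $E$ contains the span of $\{v:z_v=0\}$. Suppose this span has codimension $d$. The Gaussian binomial theorem gives

$$P(z)=\sum_{j=0}^d(-1)^j\,2^{\binom j2}\binom dj_{\!2}=\prod_{i=0}^{d-1}(1-2^i)\in\{0,1\}.$$

So Lemma A.1 applies. The number $\binom rj_2$ of subspaces of codimension $j$ lies between $2^{j(r-j)}$ and $4\cdot2^{j(r-j)}$. Hence

$$\log_2L=\max_j\left(j(r-j)+\frac{j^2}4\right)+O(r)=\frac{r^2}3+O(r),\qquad\log_2\|c\|_1\ge\binom r2 .$$

Choose the least $r$ with $L^{-2}<\gamma$. Then $\log_2(1/\gamma)=2r^2/3+O(r)$, and

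$$\omega(\gamma)^2\ge2^{-r^2/6-O(r)}=\gamma^{1/4+o(1)}.$$

The mean square statement follows from the last assertion of Lemma A.1. $\blacksquare$

**Proof of Corollary 4.2.** Let $P$ be as in Lemma A.1, with at most $s+1$ monomials. Cauchy–Schwarz gives $L^2\le(s+1)\|c\|_1$. Letting $\gamma$ decrease to $L^{-2}$ in the lemma, we find $1/(s+1)\le C_0^2L^{-4\alpha}$. Therefore

$$\|c\|_1\le L^2\le(C_0^2(s+1))^{1/(2\alpha)}. \tag{12}$$

Identify each Venn region with the nonempty set $\tau\subseteq\{1,\dots,n\}$ of indices whose sets contain it. An inclusion–exclusion formula is a solution of the $s$ equations $\sum_{\emptyset\ne I\subseteq\tau}a_I=1$, and the classical formula shows that one exists. By linear programming duality, the least weight equals the maximum of $\sum_\tau w_\tau$ subject to

$$\Big|\sum_{\tau\supseteq I}w_\tau\Big|\le1\qquad\text{for all }I\ne\emptyset.$$

For a nonzero feasible $w$, consider

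$$P(z)=\sum_\tau w_\tau\prod_{i\notin\tau}z_i-\Big(\sum_\tau w_\tau\Big)\prod_{i=1}^nz_i .$$

This polynomial vanishes at the all-ones point. At a point with nonempty zero set $I$, it equals $\sum_{\tau\supseteq I}w_\tau$. It is thus bounded by $1$, has at most $s+1$ monomials, and has $-\sum_\tau w_\tau$ as a coefficient. Inequality (12) completes the proof. $\blacksquare$
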